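# Optimal stopping and an exponential law for the number of layers of stochastic deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotically optimal number of layers of a stochastic deep neural network (SDNN) with binary units that decides for itself when to stop. The network has width $m$ and must reproduce an arbitrary Markov kernel with $D$ degrees of freedom and a growing output alphabet. The optimal expected number of layers is $(1+o(1))D/(m^2\ln D)$, a factor $\ln D$ below the parameter counting bound for fixed depth. For all but a vanishing fraction of kernels, every asymptotically optimal stopping time is asymptotically exponential. We also find the sharp trade-off between accuracy and fixed depth: a fraction $\theta$ of the parameter counting depth gives worst-case error $D^{-\theta/(1-\theta)+o(1)}$. The results hold at all subexponential widths that exceed the number of input and output bits by at least two. We apply them to binary classification and to the expected classifier.

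## 1. Introduction

A stochastic neural network turns each input into a probability distribution over outputs, so the object it represents is a Markov kernel. The basic example is the sigmoid belief network [15], whose layers are

$$\nu^{(l)}=\mathbf 1\big[A^{(l)}\nu^{(l-1)}+b^{(l)}>0\big].$$

The weight matrices are deterministic, and the entries of the bias vectors are independent logistic random variables. More layers let the network represent more kernels, but make each sample more expensive.

Caprio and Mukherjee [4] proposed to balance accuracy and cost by treating the number of layers as a stopping time. For a given process of utilities, they characterize the optimal time by backward induction. This characterization does not say how large the optimal number of layers is, how it is distributed, or what is gained over a fixed depth.

We answer these questions for the networks of Merkh and Montúfar [12], whose work motivated [4]. Our formulation differs from that of [4] in two ways. We optimize the weights together with the stopping rule, and we require the network itself to compute the rule. Without the second requirement, the rule could store the target and do the work by rejection sampling.

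### 1.1. Previous work

Consider first distributions on $\{0,1\}^n$ and width about $n$. Sutskever and Hinton [19] showed that about $3\cdot2^n$ layers approximate every distribution. Le Roux and Bengio [10] reduced this to about $2^n/n$, and Montúfar and Ay [14] to about $2^n/(2n)$, for suitable $n$. Parameter counting shows that about $2^n/n^2$ layers are necessary. Montúfar [13] gave upper bounds for a prescribed error, and [12] treats kernels and other widths. Exact representation is studied in [18]. All of these results concern fixed depth. Halting units are used in practice [3, 7], but we know of no earlier determination of the optimal halting time.

Our storage theorem belongs to a line of work on threshold circuits. Nechiporuk [16] and Lupanov [11] determined how many threshold gates are needed for an arbitrary Boolean function when the connections are unrestricted. From this tradition we take the idea of grouping addresses by the pattern that they store. Baldi and Vershynin [2] found the capacity of layered threshold networks up to constant factors. To obtain the sharp constant in narrow layers we use Odlyzko's argument on spans of random sign vectors [17], which also underlies Zuev's count of threshold functions [21].

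Exact sampling from a random number of digits goes back at least to Knuth and Yao [9]. Proposition 8 is a worst-case covering statement suggested by the rate–distortion function of the exponential source under one-sided error [20].

### 1.2. Contributions

Let the target have $d$ input bits and $s$ output bits, and put

$$n=d+s,\qquad N=2^n,\qquad D=2^d(2^s-1),\qquad \Lambda=\frac{D}{m^2\ln N}.$$

**Proposition 1 (informal).** *If $s$ is large, every kernel can be sampled exactly with $\Lambda$ layers on average, and for most kernels this is optimal. The optimal number of layers does not concentrate: it is exponentially distributed.*

The precise statements are Theorem 6 and Corollary 7. For $d=0$ and width $n+2$, the expected depth is asymptotic to $2^n/(n^3\ln2)$. This is below the depth in [14] by a factor of order $n^2$, and below any universal fixed depth by a factor of order $n$.

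**Proposition 2 (informal).** *If the depth is fixed in advance, the number of layers needed for a small error $\varepsilon$ is asymptotic to*

$$\frac{D}{m^2}\cdot\frac{\ln(1/\varepsilon)}{\ln(N/\varepsilon)}.$$

This is Theorem 9. Both results rest on one fact: each weight can hold one real number and about $n$ further bits, in a form that a single forward pass can use.

Section 2 makes this fact precise. Section 3 gives the optimal number of layers, Section 4 applies the results to classifiers, and Section 5 concludes. The appendices contain background and all proofs.

### 1.3. Notation

We write $\log$ for $\log_2$ and $[k]=\{1,\dots,k\}$. Asymptotic statements refer to any sequence of parameters with $d\ge0$, $s\ge1$ and

$$n\to\infty,\qquad m\ge n+2,\qquad \log m=o(n).$$

They are uniform in the target and the input. Note that $N/2\le D\le N$.

Let $\sigma(t)=1/(1+e^{-t})$. Let $\mathcal G$ be the pointwise closure of the class of functions $\sigma\circ\psi$ on $\{0,1\}^m$, with $\psi$ affine. A *network* of width $m$ is a Markov chain $\nu^{(0)},\dots,\nu^{(\mathscr L)}$ on $\{0,1\}^m$, started at $\nu^{(0)}=(x,0,\dots,0)$ with $x\in\{0,1\}^d$. Given $\nu^{(l-1)}=\omega$, the units of $\nu^{(l)}$ are independent, and unit $i$ is on with probability $g^{(l)}_i(\omega)$, where $g_i^{(l)}\in\mathcal G$.

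Units $d+1,\dots,n$ are the *output units*, and unit $m$ is the *halting unit*. In a *fixed-depth* network, the output $Y$ is read from the last layer. In a *stopped* network it is read from layer

$$\tau=\min\{l:\nu^{(l)}_m=1\}\wedge\mathscr L .$$

We write $P_x,\mathbb E_x$ for input $x$, and $P,\mathbb E$ for a uniform input $X$. The *error* for a kernel $K$ is the average over $x$ of the total variation distance between $P_x(Y\in\cdot)$ and $K(x,\cdot)$. The network *represents* $K$ if the error is zero. *Volume* means normalized Lebesgue measure on the $D$-dimensional set of kernels.

The law of a network depends continuously on its units. Hence all our constructions can be carried out with finite weights and the same number of layers, with an arbitrarily small change in the law of $(\tau,Y)$.

## 2. Information per weight

### 2.1. An entropy bound

The first result limits how many different behaviors $L$ layers can have, however large their weights are.

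**Theorem 3.** *Let $L\ge1$ and $0<\eta<1$. There is a family of at most*

$$(17Lm/\eta)^{Lm(m+1)}$$

*networks with $L$ layers such that, for every network with $L$ layers, the law of $(X,\nu^{(1)},\dots,\nu^{(L)})$ is within $\eta$ in total variation of that of a member of the family.*

When $Lm\le N$, a weight therefore carries at most about $n+\log(1/\eta)$ bits at resolution $\eta$.

### 2.2. A matching storage theorem

Put $\kappa=2\lceil\sqrt{n\log m}\,\rceil$, so that $\kappa=o(n)$ and $\log m=o(\kappa)$. Split the first $n$ units into an *address* $\xi\in\{0,1\}^{n-\kappa}$ and a *local string* $u\in\{0,1\}^\kappa$.

Given integers $J,v,w$, a *memory* assigns $J$ cells to each address. Cell $(\xi,j)$ contains a number $p(\xi,j)\in[0,1]$ and a string $f(\xi,j)\in\{0,1\}^v$. We cut each $\lambda\in\{0,1\}^v$ into $V=\lfloor v/w\rfloor$ words $\lambda[1],\dots,\lambda[V]$ of length $w$, ignoring leftover bits.

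A *query* is a pair $(j,a)\in[J]\times\{0,\dots,V\}$. Its *answer* at $\xi$ is $f(\xi,j)[a]$ if $a\ge1$. If $a=0$, the answer is a fresh Bernoulli$(p(\xi,j))$ bit followed by $w-1$ zeros.

A *probe* draws a query from a law depending only on $u$. It then draws a new local string $u'$ and a bit $h$ from a law depending only on $u$, the query and the answer. A network *performs* the probe if it takes $(\xi,u,0,\dots,0)$ to $(\xi,u',0,\dots,0,h)$ with the correct law, and keeps the halting unit off until this final state is reached.

**Theorem 4.** *There is $v=(1-o(1))n$ with the following property. Uniformly for $1\le w\le(\log n)^3$ and $2^{\kappa/4}\le J\le2^\kappa$, every probe of every memory is performed by a network with*

$$(1+o(1))\,\frac{2^{n-\kappa}J}{m^2}$$

*layers.*

Thus the network spends asymptotically one weight per cell. Using both parts of each cell gives the following.

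**Corollary 5.** *Let $n-\kappa/2\le e<n$, let $p:\{0,1\}^e\to[0,1]$, and let $q\in\{1,2,\dots,\infty\}$. There is a network with*

$$(1+o(1))\,\frac{2^e}{m^2}\cdot\frac q{n+q}$$

*layers that takes $(z,0,\dots,0)$ to $(z,\zeta,0,\dots,0)$, where $|P(\zeta=1)-p(z)|\le2^{-q}$ for every $z\in\{0,1\}^e$. There is no error if $p$ takes only the values $0$ and $1$. The estimate is uniform in $e$ and $q$, and the last ratio is $1$ when $q=\infty$.*

## 3. Optimal number of layers

### 3.1. Optimal stopping

The following is our main result.

**Theorem 6.**

*(i) Suppose that $s\to\infty$. Every kernel is represented by a stopped network with $\mathscr L\le(1+o(1))D/m^2$ such that, uniformly in $x$ and $t\ge0$,*

$$\mathbb E_x\tau=(1+o(1))\Lambda,\qquad P_x(\tau>t\Lambda)=e^{-t}+o(1).$$

*(ii) Let $s$ be arbitrary, $t>0$ and $0<\alpha<e^{-t}$. There is $\eta>0$ such that, for all large $n$, the kernels admitting a stopped network with error at most $\eta$ and $P(\tau>t\Lambda)\le\alpha$ have volume at most $e^{-\eta D}$. No restriction is placed on $\mathscr L$.*

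A single network is therefore optimal at every quantile of $\tau$.

**Corollary 7.** *There are sets $\mathcal K_n$ of kernels, of volume $1-o(1)$, such that the following hold for targets in $\mathcal K_n$ and stopped networks with error $o(1)$.*

*(i) $\mathbb E\tau\ge(1-o(1))\Lambda$.*

*(ii) If $\mathbb E\tau\le(1+o(1))\Lambda$, then $\tau/\Lambda$ converges in law to the exponential distribution with mean one.*

*(iii) For every bounded, continuous, nonincreasing $\mathfrak h$ on $[0,\infty)$,*

$$\limsup\ \mathbb E\,\mathfrak h(\tau/\Lambda)\le\int_0^\infty\mathfrak h(t)e^{-t}\,dt .$$

*If $s\to\infty$, the networks of Theorem 6(i) attain the bounds in (i) and (iii).*

In [4], the cost of depth enters through a decreasing function $\mathfrak h$ chosen by the user. Part (iii) shows that, when the error must vanish, the same networks are asymptotically optimal for every such choice.

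The constant in Theorem 6 comes from a covering of the simplex. Let $U_S$ denote the uniform distribution on $S$.

**Proposition 8.** *Let $B\to\infty$ and $\delta=(\ln B)^2/B$. There is a family $\mathcal S$ of at most $e^{(1+o(1))\delta B}$ nonempty subsets of $[B]$ such that every probability vector $p$ on $[B]$ satisfies $p\ge\delta U_S$ for some $S\in\mathcal S$.*

In words, $\delta$ nats per parameter suffice to release a fraction $\delta$ of the probability mass. What remains is again an arbitrary distribution, so the next fraction has the same price. This is the source of the exponential law.

### 3.2. Accuracy and computational cost

Let $L(\varepsilon)$ be the least $L$ such that every kernel has a fixed-depth network with $L$ layers and error at most $\varepsilon$.

**Theorem 9.** *For arbitrary $s$ and any $\varepsilon=\varepsilon_n\to0$,*

$$L(\varepsilon)=(1+o(1))\,\frac D{m^2}\cdot\frac{\ln(1/\varepsilon)}{\ln(N/\varepsilon)},$$

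*where the last ratio is $1$ if $\varepsilon=0$. The upper bound holds with error at most $\varepsilon$ at every input. In particular, for fixed $\theta\in(0,1)$, the worst-case error of the best network with $\lfloor\theta D/m^2\rfloor$ layers is $N^{-\theta/(1-\theta)+o(1)}$.*

So $L(\varepsilon)/\Lambda\to\infty$ whenever $\varepsilon\to0$. For exact representation with $s\to\infty$, optimal stopping gains a factor $(1+o(1))\ln N$.

## 4. Application: binary classification

A binary classifier has $s=1$, which Theorem 6(i) does not cover. The formula for $\Lambda$ is nevertheless correct to within four percent.

**Proposition 10.** *If $s$ is bounded, every kernel is represented by a stopped network with $\max_x\mathbb E_x\tau=O(\Lambda)$. If $s=1$, one can achieve*

$$\max_x\mathbb E_x\tau\le\big(\tfrac32\ln2+o(1)\big)\Lambda .$$

Here $\frac32\ln2<1.04$, and Corollary 7(i) gives the lower bound $(1-o(1))\Lambda$.

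The *expected classifier* of [4] thresholds the expected score. Say that a fixed-depth network realizes $f:\{0,1\}^d\to\{0,1\}$ with margin $\gamma$ if $(2f(x)-1)(\mathbb E_xY-\frac12)\ge\gamma$ for all $x$.

**Proposition 11.** *Let $s=1$, $0<\gamma\le\frac12$ and $\log(1/\gamma)=o(n)$. The least number of layers that realizes every $f$ with margin $\gamma$ is $(1+o(1))\,2^d/(m^2d)$.*

Margin $\frac12$ means that the output is always correct. Thus averaging over the noise saves no layers to first order, unless the margin is exponentially small.

## 5. Conclusion

We found the size and the limiting law of the optimal number of layers of an SDNN with binary units, and the sharp relation between accuracy and fixed depth. These results concern representation. The constructions use very large weights, and we make no claim that training finds them. We have not determined the optimal stopping constant for bounded $s$, or treated widths exponential in $n$.

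## Appendix A. Covering numbers and random points of the cube

Haussler [8, Corollary 3] proved that a class of $[0,1]$-valued functions of pseudodimension $k$ has $\epsilon$-packing number at most $e(k+1)(2e/\epsilon)^k$ in $L^1(\mu)$, for every probability measure $\mu$. The functions $\sigma\circ\psi$ have pseudodimension at most $m+1$ [1, Chapter 11]. A maximal packing is a net for the class and for its closure. Hence, for $0<\epsilon<1$,

$$\mathcal G\text{ has an }\epsilon\text{-net in }L^1(\mu)\text{ with at most }(17/\epsilon)^{m+1}\text{ elements of }\mathcal G.\tag{1}$$

The next lemma is a weak form of the estimates in [17]. We include its proof.

**Lemma 12.** *Let $M\to\infty$ and $r=\lfloor M-12M/\log M\rfloor$. The probability $\rho$ that $r+1$ independent uniform points of $\{0,1\}^M$ are affinely dependent is at most $2^{-M+o(M)}$.*

*Proof.* Recode the points as $\pm1$ column vectors. Affine dependence gives a minimal linearly dependent set of $q\ge2$ columns. Some $q-1$ rows determine the dependence up to scale, and all its coefficients are nonzero. By the Littlewood–Offord inequality [5], each other row satisfies it independently with probability at most $2^{-q}\binom q{\lfloor q/2\rfloor}\le\min(\frac12,q^{-1/2})$. Thus

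$$\rho\le\sum_{q=2}^{r+1}\binom{r+1}q\binom M{q-1}\min\big(\tfrac12,q^{-1/2}\big)^{M-q+1}.$$

Terms with $q\le\sqrt M$ are at most $M^{2\sqrt M}2^{-M+\sqrt M}$. The others are at most $4^MM^{-(M-r)/4}\le2^{-M}$. ∎

## Appendix B. Programming with layers

The operations below are versions of the probability sharing steps of [19, 10].

For $g\in\mathcal G$ and affine $\psi$, let $[\psi;g]$ equal $1$ where $\psi>0$, equal $0$ where $\psi<0$, and equal $g$ where $\psi=0$. This function belongs to $\mathcal G$. Indeed, if $g=\sigma\circ\psi_0$, it is the limit of $\sigma(t\psi+\psi_0)$ as $t\to\infty$, and the general case follows by closure.

A *register* is a set of units. A *condition* $\mathcal C$ prescribes the content of a register. The number $\operatorname{dist}(\omega,\mathcal C)$ of units that violate it is affine in $\omega$. So the following instructions belong to $\mathcal G$:

- *Set* unit $i$ with probability $g$ under $\mathcal C$: $\ [\omega_i;[-\operatorname{dist}(\omega,\mathcal C);g]]$.
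- *Clear* unit $i$ under $\mathcal C$: $\ [\omega_i-1;[\operatorname{dist}(\omega,\mathcal C);0]]$.

Both copy unit $i$ when $\mathcal C$ fails. A *step* is a layer in which each unit is copied or receives one such instruction. If we add "unit $W$ is on" to every condition of a sequence of steps, then all states with $W$ off are left unchanged.

**Lemma 13.**

*(a) One step can replace one prescribed content of a register by another, leaving states with any other content unchanged.*

*(b) A zero register of $b$ units can be filled according to any kernel from a disjoint register of $a$ units in $2^a(2^b-1)$ steps.*

*(c) Any kernel on a register of $a$ units can be applied in place in $O(4^a)$ steps, using $a$ scratch units that start and end at zero.*

*Proof.* For (a), set or clear the units that must change, under the condition that the register has the old content. For (b), fill the units in order, using one step for each content of the source and of the units already filled. For (c), fill the scratch register by (b), clear the original, copy back, and clear the scratch register. ∎

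## Appendix C. Proofs

### Proof of Theorem 3

We approximate layer by layer in total variation, an approach also used in [6]. Suppose that the first $l-1$ layers of the approximating network have been chosen, and let $\mu$ be the law of its state at layer $l-1$. Fix a net as in (1) for this $\mu$, with $\epsilon=\eta/(Lm)$. Replace each unit of layer $l$ by a nearest element of the net. The net depends only on the earlier choices, so at most $(17Lm/\eta)^{Lm(m+1)}$ networks arise.

Run both networks with the same input and the same uniform random variable at each unit. The probability that they first disagree at layer $l$ is at most $\sum_i\|g_i^{(l)}-\tilde g_i^{(l)}\|_{L^1(\mu)}\le\eta/L$. Summing over $l$ proves the claim. ∎

### Proof of Theorem 4

We encode addresses as points of a cube, and pass one hyperplane through about $m$ points that store the same string. A unit reports only which side of its hyperplane a point lies on, so it also fires on many unrelated points. We arrange for these unwanted firings to be identical for many cells, and cancel them with one small table.

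**Parameters.** Let $M=m-10\kappa$, and take $r,\rho$ from Lemma 12. Then $M,r=(1-o(1))m$ and $\rho\le2^{-n+o(n)}$. Let $k$ be the largest integer with

$$k\le\min(M,n-2\kappa),\qquad 2^k\rho\le m^{-4},$$

and let $v=k-\lceil4\log m\rceil$. Both $k$ and $v$ are $n-o(n)$. Put

$$T=\lceil\sqrt J\,\rceil,\qquad C=\Big\lceil\frac J{MT}\Big\rceil,\qquad \Pi=\Big\lceil\frac{(1+1/m)2^{k-v}}r\Big\rceil .$$

Since $m$ and $2^w$ are $J^{o(1)}$, we have $MTC=(1+o(1))J$. After adding dummy cells, we may index the cells at an address by $j=(i,t,c)\in[M]\times[T]\times[C]$.

**Blocks.** Write $\xi=(\beta,z)$ with $z\in\{0,1\}^k$. We treat the $2^{n-\kappa-k}$ values of $\beta$ in consecutive blocks of layers, in any order.

Let $W$ be unit $m-1$, and consider the register of all units other than those of $z$ and $u$. Block $\beta$ begins by replacing the content $(\beta,0,\dots,0)$ of this register by the content in which only $W$ is on. All further steps of the block are conditioned on $W$, so runs with other values of $\beta$ are unaffected.

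Inside the block, choose a register $Z$ of $M$ units that contains the units of $z$ and avoids $u$, $W$ and the halting unit. This leaves $9\kappa-2$ zero units. A query occupies at most $\kappa+o(\kappa)$ units, so these suffice for all auxiliary registers below.

It remains to perform the probe in $(1+o(1))2^kJ/m^2$ steps per block. We drop $\beta$ from the notation.

**Hyperplanes.** Choose independently a uniform injection $\varphi:\{0,1\}^k\to\{0,1\}^M$ and a uniform map $\chi:\{0,1\}^k\to\{0,1\}^v$. For each $j$ and each $\lambda\in\{0,1\}^v$, consider

$$\{z:\ f(z,j)\oplus\chi(z)=\lambda\},\tag{2}$$

where $\oplus$ is addition modulo two. The size of this set is binomial with mean $2^{k-v}\ge m^4$. By Chernoff's bound, it exceeds $(1+1/m)2^{k-v}$ with probability at most $e^{-m^2/3}$. There are at most $2^n$ pairs $(j,\lambda)$, so with probability $1-o(1)$ none exceeds this size.

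Cut each set (2), in lexicographic order, into pieces of size $r$ and at most one smaller piece. The pieces do not depend on $\varphi$. Call a piece $H$ *good* if $\varphi(H\cup\{z\})$ is affinely independent for every $z$. Conditioning random points to be distinct can only raise the probability of affine independence. Hence a piece is bad with probability at most $2^k\rho\le m^{-4}$.

Call $(z,j)$ *exceptional* if its piece is bad. By Markov's inequality, we can fix $\varphi,\chi$ so that every set (2) has at most $\Pi$ pieces and there are $O(2^kJ/m^4)$ exceptional pairs. Replace bad pieces by empty sets, and pad with empty sets. This gives sets $H(j,\lambda,\pi)$ for $\pi\in[\Pi]$.

For each such set $H$, choose an affine function $\psi_H$ with

$$\psi_H(\varphi(z))=0\iff z\in H .$$

A generic affine function vanishing on $\varphi(H)$ will do. By affine independence we can also interpolate logits on $\varphi(H)$. Taking limits when a probability is $0$ or $1$, we get $g_H\in\mathcal G$ with $g_H(\varphi(z))=p(z,j)$ for all $z\in H$.

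**Preparation.** Draw the query $(i^*,t^*,c^*,a)$ by Lemma 13(b), in $2^{O(\kappa)}$ steps. Replace $(z,0)$ in $Z$ by $\varphi(z)$, using one step of Lemma 13(a) for each $z$. Each of these steps also changes a flag from off to on, so no run is encoded twice. In $M$ more steps, move the bit $Z_{i^*}$ to a spare unit.

Now $Z_{i^*}=0$. On runs with $i^*=i$, the point $\varphi(z)$ can be read from $Z$, with the spare unit in place of $Z_i$. We reserve a zero bit $F$ and a zero accumulator of $w$ bits.

**Rounds.** There is one round for each $(c,\lambda,\pi)\in[C]\times\{0,1\}^v\times[\Pi]$. It begins with $T$ steps. In step $t$, every unit $Z_i$ is set, under the condition $(i^*,t^*)=(i,t)$, with probability

$$\big[\psi_H;\big[-\operatorname{dist}(c^*,c);[\,|a|;g_H]\big]\big],\qquad H=H((i,t,c),\lambda,\pi).$$

Here $\psi_H$ and $g_H$ are evaluated at $\varphi(z)$, $\operatorname{dist}$ is Hamming distance, and $|a|$ counts the ones in the binary expansion of $a$. A given run meets exactly one of the $MT$ conditions. The resulting bit in $Z_{i^*}$ is

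$$\begin{cases}
1&\text{if }z\in H,\ c=c^*,\ a\ge1,\\
\text{Bernoulli}(p(z,j^*))&\text{if }z\in H,\ c=c^*,\ a=0,\\
\mathbf 1[\psi_H(\varphi(z))>0]&\text{otherwise,}
\end{cases}\tag{3}$$

where $j^*=(i^*,t^*,c^*)$.

In $M$ steps, move this bit to $F$, which restores $Z_{i^*}=0$. Then add $F\lambda[a]$ to the accumulator modulo two and clear $F$, with the convention $\lambda[0]=(1,0,\dots,0)$. This last operation involves $O(w+\log n)$ units, so it takes $J^{o(1)}$ steps by Lemma 13(c). A round therefore has $(1+o(1))T$ steps, and all rounds together have

$$(1+o(1))\,TC\,2^v\,\Pi=(1+o(1))\,2^kJ/m^2\tag{4}$$

steps.

**Cancellation.** Suppose that $(z,j^*)$ is not exceptional. Exactly one round has $c=c^*$ and $z\in H$. In that round $\lambda=f(z,j^*)\oplus\chi(z)$ and $\psi_H(\varphi(z))=0$. By (3), the accumulator ends as the required answer plus

$$\Gamma(z,i^*,t^*,a)=\mathbf 1[a\ge1]\,\chi(z)[a]\ \oplus\ \bigoplus_{c,\lambda,\pi}\mathbf 1\big[\psi_{H((i^*,t^*,c),\lambda,\pi)}(\varphi(z))>0\big]\,\lambda[a].$$

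The essential point is that $\Gamma$ does not depend on $c^*$.

Return the spare bit to $Z$ and undo the encoding, in $M+2^k$ steps. Write $\Gamma$ into a zero register, using one step for each value of its arguments. This takes $2^kMT(V+1)=2^kJ^{1/2+o(1)}$ steps. Add it to the accumulator and clear the register.

For each exceptional pair and each $a$, use two steps conditioned on $(z,j^*,a)$ to clear the accumulator and write the answer directly. This takes $O(2^kJn/m^4)$ steps. The accumulator now holds the answer on every run in the block.

**Exit.** By Lemma 13(c), in $2^{O(\kappa)}$ steps we replace $u$ by $u'$, put $h$ in an auxiliary unit, and clear the query and the accumulator. Two steps of Lemma 13(a), one for each value of $h$, then restore $\beta$, clear $W$ and the auxiliary unit, and set the halting unit to $h$, all at once.

Every cost other than (4) is $o(2^kJ/m^2)$. We pad the blocks to a common length, depending only on $n,m,J,w$, and multiply by their number. ∎

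### Proof of Corollary 5

If $q>n^2$, replace it by $\infty$. This changes the bound by a factor $1+o(1)$. At each address, $p$ has $R=2^{e-n+\kappa}\ge2^{\kappa/2}$ values, indexed by the local string. Take $w=1$ and $J=\lceil Rq/(v+q)\rceil$, which lies in the range of Theorem 4.

Store the first $J$ values as the probabilities of the cells, and sample them by queries with $a=0$. If $q=\infty$, this covers all values.

Otherwise, round each remaining value to the nearest multiple of $1/(2^q-1)$. The error is at most $2^{-q}$, and it is zero for the values $0$ and $1$. Store the $q$ binary digits of each numerator. They fit because $(R-J)q\le Jv$. To sample such a value, query the digit of weight $2^i$ with probability $2^i/(2^q-1)$ and output the answer.

Theorem 4, with $h=0$, gives the stated number of layers. ∎

### Proof of Theorem 9

*Upper bound.* Let $q=\lceil\log(1/\varepsilon)\rceil$. Generate the output bits in order from their conditional laws. For $1\le j\le s$, unit $n-j+1$ depends on the first $n-j$ units.

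For $j>\kappa/2$, use Lemma 13(b). Together these bits cost at most $2^{n-\kappa/2}=o(\Lambda)$ layers, with no error. For $j\le\kappa/2$, use Corollary 5 with precision $q+j$. By coupling, the error at each input is at most $\sum_j2^{-q-j}\le\varepsilon$. For finite $q$, the number of layers is at most

$$o(\Lambda)+(1+o(1))\sum_{j=1}^s\frac{2^{n-j}}{m^2}\cdot\frac{q+j}{n+q}\ \le\ o(\Lambda)+(1+o(1))\frac{Dq+2N}{m^2(n+q)} .$$

Since $q\to\infty$, this is the claimed bound. For $q=\infty$ the ratios are $1$, and the total is $(1+o(1))D/m^2$.

*Lower bound.* Let $\varepsilon>0$ and $L=L(\varepsilon)$. We may assume that $Lm\le N$. By Theorem 3, the kernels are covered by at most $(17N/\varepsilon)^{Lm(m+1)}$ balls of radius $2\varepsilon$ in average total variation.

Drop one coordinate from each row. Each ball then lies in an $\ell^1$ ball in $\mathbb R^D$ of radius $4\varepsilon2^d$, whose Lebesgue measure is

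$$\frac{(8\varepsilon2^d)^D}{D!}\le\Big(\frac{22\varepsilon}{2^s-1}\Big)^D .$$

The set of all kernels has Lebesgue measure $((2^s-1)!)^{-2^d}\ge(2^s-1)^{-D}$. Hence

$$Lm(m+1)\ln(17N/\varepsilon)\ge D\ln\frac1{22\varepsilon},$$

which is the required bound. For $\varepsilon=0$, use $L(0)\ge L(2^{-n^2})$.

Finally, $\varepsilon=N^{-a}$ gives $L(\varepsilon)=(1+o(1))\frac a{1+a}D/m^2$. Networks can be padded with identity layers. Taking $a$ on either side of $\theta/(1-\theta)$ therefore proves the last assertion. ∎

### Proof of Proposition 8

Put $A=(\ln B)^2$, $\alpha=1/\ln B$ and $\beta=\alpha/(1-2\alpha)$. For $1\le j\le B/\alpha$, let $k_j=\lceil A/(j\alpha)\rceil$. Call $E\subseteq[B]$ *$j$-large* if

$$|E|\ge B(1+\beta)^{-j}+\frac A{j\alpha}.$$

Given $p$, let $E_j=\{y:Bp_y\ge j\alpha\}$. Then

$$\alpha\sum_j|E_j|=\sum_y\alpha\lfloor Bp_y/\alpha\rfloor\ge B(1-\alpha).$$

If no $E_j$ were $j$-large, the left side would be at most

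$$B\alpha/\beta+A\big(1+\ln(B/\alpha)\big)=B(1-2\alpha)+O(\ln^3B).$$

This is impossible for large $B$, so some $E_j$ is $j$-large.

If $E$ is $j$-large, then $|E|-k_j+1$ is a positive integer greater than $B(1+\beta)^{-j}$. A uniform $k_j$-subset of $[B]$ therefore lies in $E$ with probability at least

$$\Big(\frac{|E|-k_j+1}B\Big)^{k_j}\ge\frac{(1+\beta)^{-j(k_j-1)}}B\ge\frac{e^{-A/(1-2\alpha)}}B=:\pi_0 .$$

Draw $\lceil B/\pi_0\rceil$ such subsets independently. The probability that some $j$-large set contains none of them is at most $2^Be^{-B}<1$. Fix a successful draw for each $j$, and let $\mathcal S$ be the union of these families. Then $\ln|\mathcal S|\le A/(1-2\alpha)+O(\ln B)=(1+o(1))A$.

Given $p$, take a $j$-large $E_j$ and a $k_j$-set $S\in\mathcal S$ inside it. For $y\in S$ we have $p_y\ge j\alpha/B\ge\delta/k_j$. ∎

### Proof of Theorem 6

*Part (i).* Let $b=\min(s,\lceil2\log n\rceil)$ and $B=2^b$, so that $B\to\infty$. Take $\delta$ and $\mathcal S$ from Proposition 8.

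First generate the first $s-b$ output bits exactly, as in the proof of Theorem 9. If $s=b$, there is nothing to do. Otherwise $B\ge n^2$, and the cost is $o(\Lambda)+O(N/(Bm^2))=o(\Lambda)$.

For each value $z$ of the first $n-b$ units, let $p_z$ be the conditional law of the last $b$ output bits, chosen arbitrarily when undefined. Let $R=\lceil2\delta^{-1}\ln n\rceil$. Applying Proposition 8 repeatedly to the normalized remainder gives

$$p_z=\sum_{i=1}^R\delta(1-\delta)^{i-1}U_{S_i(z)}+(1-\delta)^RQ_z,\tag{5}$$

where $S_i(z)\in\mathcal S$ and $Q_z$ is a probability vector.

The network now runs $R$ stages, each of which is one probe. In stage $i$, a run that has not halted reads the index of $S_i(z)$. With probability $\delta$, it writes a uniform element of $S_i(z)$ into the last $b$ output units and halts. Otherwise its state is unchanged.

An index fits in a word of length $w=(1+o(1))\delta B/\ln2=O(\log^2n)$. Each address needs $2^\kappa/B$ words, so we take $J=\lceil2^\kappa/(BV)\rceil$, which is in the range of Theorem 4. Since $D=(1-o(1))N$, each stage has

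$$\Delta=(1+o(1))\frac{Nw}{Bnm^2}=(1+o(1))\,\delta\Lambda$$

layers.

After the last stage, the remaining runs sample $Q_z$ exactly, as in Theorem 9, in at most $(1+o(1))D/m^2$ layers. By (5), the stopped network represents the target. Its total depth is at most $O(\Lambda\ln n)+(1+o(1))D/m^2=(1+o(1))D/m^2$.

For every input, the network halts in stage $i$ with probability $\delta(1-\delta)^{i-1}$, and then $\tau=i\Delta+o(\Lambda)$. It passes all $R$ stages with probability at most $n^{-2}$, and this event contributes $O(D/(n^2m^2))=o(\Lambda)$ to the mean. Since $\delta\to0$ and $\delta R\to\infty$, both assertions follow from the convergence of rescaled geometric laws to the exponential law.

*Part (ii).* Let $L=\lfloor t\Lambda\rfloor$, and let $\eta\in(0,1)$ be a small constant. Suppose that a network has error at most $\eta$ for $K$ and that $P(\tau>L)\le\alpha$. Make the halting unit of its last layer identically one, and pad to at least $L$ layers. This does not change $(\tau,Y)$. The array

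$$A(x,y)=P_x(\tau\le L,\ Y=y)$$

is then determined by the law of the first $L$ layers.

Let $\tilde A$ be the corresponding array for the approximating network of Theorem 3, with halting determined by the halting unit alone. For large $n$ we have $17Lm/\eta\le N$, so there are at most $e^{(1+1/m)tD}$ possible arrays $\tilde A$. Since $A(x,y)\le P_x(Y=y)$,

$$2^{-d}\sum_{x,y}(\tilde A-K)_+\le2\eta,\qquad 2^{-d}\sum_{x,y}\tilde A\ge1-\alpha-\eta .$$

We turn $\tilde A$ into an exact minorant of $K$. Put $\epsilon=\sqrt\eta\,2^{-s}$ and define, entrywise,

$$I=\big\lfloor(\tilde A-K)_+/\epsilon\big\rfloor,\qquad A'=\big(\tilde A-\epsilon(I+1)\big)_+ .$$

Then $0\le A'\le K$ and $2^{-d}\sum A'\ge1-\alpha-4\sqrt\eta$. The array $I$ has $N$ nonnegative integer entries with sum at most $2\sqrt\eta N$. It therefore has at most $e^{c(\eta)N}$ possible values, where $c(\eta)\to0$ as $\eta\to0$.

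For any array $A'$ that arises in this way, the kernels $K\ge A'$ have volume

$$\prod_x\Big(1-\sum_yA'(x,y)\Big)^{2^s-1}\le(\alpha+4\sqrt\eta)^D,$$

by the inequality of arithmetic and geometric means. The total volume is thus at most

$$\exp\Big(D\big[(1+1/m)t+2c(\eta)+\ln(\alpha+4\sqrt\eta)\big]\Big).$$

Since $t+\ln\alpha<0$, the bracket is below $-\eta$ when $\eta$ is small and $n$ is large. ∎

### Proof of Corollary 7

Enumerate the positive rational pairs $(t,\alpha)$ with $\alpha<e^{-t}$. Define $\mathcal K_n$ by removing the sets of Theorem 6(ii) for the first $j_n$ pairs, where $j_n\to\infty$ slowly enough that the removed volume is $o(1)$.

Let $G_n(t)=P(\tau>t\Lambda)$. Then $\liminf G_n(t)\ge e^{-t}$ for positive rational $t$, and hence for all $t\ge0$ by monotonicity. By dominated convergence, $\int_0^\infty(e^{-t}-G_n(t))_+\,dt\to0$. Since $\mathbb E\tau/\Lambda=\int_0^\infty G_n$, this proves (i).

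Under the hypothesis of (ii), it also gives $G_n\to e^{-t}$ in $L^1$. Monotonicity then gives pointwise convergence.

For (iii), apply Fatou's lemma to the identity $\mathbb E\,\mathfrak h(\tau/\Lambda)=\mathfrak h(0)-\int G_n\,d(-\mathfrak h)$. The last assertion follows from Theorem 6(i). ∎

### Proof of Proposition 10

Let $B=2^s$ be bounded. Every probability vector $p$ on $[B]$ has $\sum_y\lfloor2Bp_y\rfloor\ge B$. Hence $p\ge Q/2$ for some probability vector $Q$ with entries in $B^{-1}\mathbb Z$, and there are boundedly many such $Q$.

Use the construction of Theorem 6(i) with $b=s$, with $\delta=\frac12$, and with these vectors in place of the $U_S$. Each stage has $O(\Lambda)$ layers, and at most two stages are entered on average. The final exact sampler again contributes $o(\Lambda)$.

If $s=1$, we can take $Q$ to be one of the two point masses. Then $w=1$, and a stage has $\Delta=(1+o(1))\Lambda\ln2$ layers. By the proof of Theorem 4, a stage consists of at least $2^\kappa$ blocks of equal length, which can be placed in any order. A run that halts in the stage does so within its own block.

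Use one order in the first stage and the reverse order in all later stages. If the block of $x$ is at relative position $a\in[0,1]$ in the first stage, then

$$\frac{\mathbb E_x\tau}\Delta=\frac a2+\sum_{i\ge2}2^{-i}(i-a)+o(1)=\frac32+o(1).\qquad∎$$

### Proof of Proposition 11

Corollary 5 with $e=d$, $q=1$ and $p=f$ gives the upper bound, with margin $\frac12$.

For the lower bound, assume that $Lm\le N$ and apply Theorem 3 with $\eta=\gamma/n$. If a network realizes $f$ with margin $\gamma$, then by Markov's inequality the expected classifier of its approximant differs from $f$ on at most $2^d/n$ inputs. A Hamming ball of this radius contains $2^{o(2^d)}$ functions. Counting all $2^{2^d}$ functions $f$ gives

$$(1-o(1))\,2^d\le Lm(m+1)\log(17Nn/\gamma)=(1+o(1))\,Lm^2d .\qquad∎$$
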